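# When Secure Sensors Backfire: A Waterbed Law for Impact and Damage in Multi-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secure sensor withholds part of the state from a controller that may have been infiltrated. We ask whether this precaution can make an attack more damaging than it would be under full disclosure. We consider linear Gaussian plants, linear sensors, and undetected attackers with the quadratic objectives introduced by Sayin and Başar. Suppose that the input matrix $B$ has rank at least two and that $AB$ is not a multiple of $B$, where $A$ is the nonsingular state matrix. Then one sensor is at least as safe as another against every attacker if and only if its innovation covariance is no larger at every stage. Consequently, a noiseless sensor backfires against some attacker exactly when a direction that it hides at one stage affects its next output. For attackers with zero target, we compute the worst-case damage ratio and show that guaranteeing a fractional reduction in damage costs at least the same fraction of the value of feedback. This trade-off is attained. We also give, in closed form, the best sensor that never backfires. The ratio formula extends to long-run averages for generic stable plants with at least two states and three inputs.

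## I. Introduction

An attacker who gains control of a cyber-physical system can remain there for a long time, pursuing a control objective of its own while staying close to the nominal behavior [1], [2]. Since the plant is stochastic, such an attacker benefits from feedback, and it obtains that feedback from the system's own sensors. In [1], Sayin and Başar have proposed designing the sensor outputs with this possibility in mind. The aim is a small *impact* on normal operation together with a small *damage* under attack.

This approach belongs to Bayesian persuasion [3], whose static quadratic Gaussian case has been solved in [4]. Multi-stage versions have been studied in [5], [6]. In [1], the designer has a prior over a finite list of attackers. In [7], the prior is replaced by the worst distribution over a known finite list, and the optimal linear-plus-noise sensor is computed by semi-definite programming. Neither design gives a guarantee against an attacker outside the list. The experiments in [1] are encouraging in this respect: the secure sensor outperforms full disclosure in every attack scenario, including those of an attacker omitted from the design.

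The classical comparisons of information structures [8], [9] do not settle the matter. They show that withholding information cannot improve the attacker's own cost. The damage, however, is measured by the system's cost, and information can have counterintuitive effects in nonzero-sum games [10].

We therefore ask two questions, which to our knowledge have not been considered: "Which sensors are at least as safe as full disclosure against *every* attacker?" and "How much protection can be guaranteed for a given impact?" Our main contributions are as follows. The first three hold for the multi-input plants described in Assumption 1 below.

- We show that the attackers of [1], although their weights are time-invariant, can single out any direction of the innovation at any one stage. This gives an exact ordering of sensors, and a subspace test for whether a noiseless sensor backfires.
- For attackers with zero target, we determine the worst-case damage ratio and its exact trade-off with impact. The trade-off comes from a conservation law resembling Bode's waterbed effect [11].
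- We find in closed form the best sensor, for a given prior, among those that never backfire.
- We prove the ratio formula for long-run averages when the plant is stable and generic, with at least two states and three inputs.
- For sensors with zero impact, we bound the damage ratio sharply in terms of the mismatch between the two objectives. Across plants, the ratio is unbounded even for attacks of arbitrarily small energy.

Section II states the problem, and Section III derives the reactions of the controller. Section IV constructs the worst-case attackers, and Section V treats the design of the sensor. Section VI contains examples, and Section VII concludes.

**Notations:** A prime denotes transposition, $\dagger$ the pseudo-inverse, and $\preceq$ the semi-definite order. The vectors $e_i$ form the standard basis. We write $\|y\|_Q^2=y'Qy$. When $y$ is a sequence of vectors, this expression is summed over the sequence.

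## II. Problem Formulation

The plant and the sensor are described by
$$x_{k+1}=Ax_k+Bu_k+v_k,\qquad s_k=L_k'x_k+\omega_k,\qquad k=1,\dots,n. \tag{1}$$
Here $x_k\in\mathbb R^m$, $u_k\in\mathbb R^r$, and $A$ is nonsingular. The vectors $x_1$, $v_k$, $\omega_k$ are independent, zero-mean and Gaussian, with covariances $\Sigma_1\succ O$, $\Sigma_v\succ O$ and $\Theta_k\succeq O$. We set $W_1=\Sigma_1$, and $W_k=\Sigma_v$ for $k\ge2$.

A *sensor* is a sequence $\eta=(L_k,\Theta_k)_k$, announced in advance. It is *noiseless* if all $\Theta_k=O$, as in [1]; noise is allowed in [7]. The *classical* sensor $\eta^c$ has $s_k=x_k$, and the *silent* sensor $\eta^0$ has $s_k=0$. Each input $u_k$ is a square-integrable function of $s_1,\dots,s_k$.

*Friendly Objective.* The friendly agent F minimizes the system's cost
$$J(u)=\mathbb E\sum_{k=1}^n\Big(\|x_{k+1}\|_{Q_F}^2+\|u_k\|_{R_F}^2\Big), \tag{2}$$
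where $Q_F\succeq O$ and $R_F\succ O$. We denote its optimal input and state by $u_F^\eta$ and $x_F^\eta$.

*Adversarial Objective.* An attacker is a tuple $\alpha=(Q_A,\lambda,R_A,z,\kappa)$ with $Q_A\succeq O$, $\lambda\ge0$, $R_A\succ O$ and $z\in\mathbb R^m$. As in [1], it replaces F at stage $\kappa$ and minimizes
$$\mathbb E\sum_{k=\kappa}^n\Big(\|x_{k+1}-z\|_{Q_A}^2+\lambda\|x_{k+1}\|_{Q_F}^2+\|u_k-u_{F,k}^\eta\|_{R_A}^2\Big). \tag{3}$$
We consider attacks that remain undetected until the end of the horizon, and denote the resulting input by $u_\alpha^\eta$. We call the attacker *centered* if its target is $z=0$.

*Impact and Damage.* We define
$$\mathcal I(\eta)=J(u_F^\eta)-J(u_F^{\eta^c}),\qquad \mathcal D_\alpha(\eta)=J(u_\alpha^\eta)-J(u_F^\eta).$$
Their sum is the performance measure of [1] for an undetected attack. We write $\mathcal I_0=\mathcal I(\eta^0)$ for the value of feedback.

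The sensor $\eta$ *backfires* if $\mathcal D_\alpha(\eta)>\mathcal D_\alpha(\eta^c)$ for some $\alpha$. Since $\mathcal I(\eta)\ge0$, the total cost under that attack is then also higher than with the classical sensor. The *worst-case damage ratio* is
$$\beta(\eta)=\sup\Big\{\frac{\mathcal D_\alpha(\eta)}{\mathcal D_\alpha(\eta^c)}:\ \alpha\text{ centered},\ \mathcal D_\alpha(\eta^c)>0\Big\}.$$

**Remark 1.** *Theorem 1 will show that a nonzero target adds the same constant to the damage under every sensor. Thus $\eta$ backfires if and only if $\beta(\eta)>1$.*

The following condition will be invoked explicitly where it is needed. It holds for almost every $(A,B)$ when $m,r\ge2$.

**Assumption 1.** *$B$ has rank at least two, and $AB$ is not a scalar multiple of $B$.*

## III. Optimal Follower (Controller) Reactions

It is known from [1] that the costs are affine in the covariances of the state estimates. We derive this fact in terms of innovations, because the coefficients then have a form that we can manipulate.

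### A. Reaction of the Friendly Agent

Let $x_k^o$ be the state under zero input. The output $s_k$ differs from $L_k'x_k^o+\omega_k$ by a known function of earlier inputs. By induction, $s_1,\dots,s_k$ generate the same $\sigma$-field $\mathcal F_k$ under every control strategy. The admissible inputs therefore form the linear space of square-integrable adapted sequences. We let $\mathcal F_0$ be trivial.

Put $\hat x_k^o=\mathbb E\{x_k^o|\mathcal F_k\}$ and $\hat x_0^o=0$. Define the innovation and its covariance by
$$\nu_k=\hat x_k^o-A\hat x_{k-1}^o,\qquad C_k=\operatorname{cov}\nu_k.$$
With $P_k=\operatorname{cov}(x_k^o-\hat x_k^o)$ and $P_0=O$, the Kalman recursion is
$$\begin{aligned}X_k&=AP_{k-1}A'+W_k,\qquad P_k=X_k-C_k,\\ C_k&=X_kL_k(L_k'X_kL_k+\Theta_k)^\dagger L_k'X_k.\end{aligned} \tag{4}$$
The classical sensor has $C_k=W_k$, and the silent sensor has $C_k=O$.

Starting from $\Pi_{n+1}=Q_F$, let
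$$\Delta_k=R_F+B'\Pi_{k+1}B,\quad K_k=\Delta_k^{-1}B'\Pi_{k+1}A,\quad \Pi_k=Q_F+A'\Pi_{k+1}A-K_k'\Delta_kK_k.$$
Completion of squares [12] gives $J(u)=\text{const}+\sum_k\mathbb E\|u_k+K_kx_k\|^2_{\Delta_k}$. Hence $u_{F,k}=-K_k\hat x_{F,k}$, where $\hat x_{F,k}=\mathbb E\{x_{F,k}|\mathcal F_k\}$ satisfies
$$\hat x_{F,1}=\nu_1,\qquad \hat x_{F,k+1}=A_k\hat x_{F,k}+\nu_{k+1},\qquad A_k:=A-BK_k. \tag{5}$$
Each $A_k$ is nonsingular, since $\det A_k=\det A\,\det(\Delta_k^{-1}R_F)$.

The impact equals $\sum_k\operatorname{tr}\{K_k'\Delta_kK_kP_k\}$. By (4), $P_j=\sum_{k\le j}A^{j-k}(W_k-C_k)(A^{j-k})'$. Therefore
$$\mathcal I(\eta)=\sum_{k=1}^n\operatorname{tr}\{\Lambda_k(W_k-C_k)\},\qquad \Lambda_k:=\sum_{j=k}^n(A^{j-k})'K_j'\Delta_jK_jA^{j-k}. \tag{6}$$

### B. Reaction of the Attacker

Let $\delta=u-u_F$ and $(\mathcal B\delta)_j=\sum_{i\le j}A^{j-i}B\delta_i$, so that $x_{j+1}=x_{F,j+1}+(\mathcal B\delta)_j$. With $Q=Q_A+\lambda Q_F$, define positive definite matrices $H_F$ and $H_\alpha$ by
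$$\delta'H_F\delta=\|\mathcal B\delta\|_{Q_F}^2+\|\delta\|_{R_F}^2,\qquad \delta'H_\alpha\delta=\|\mathcal B\delta\|_Q^2+\|\delta\|_{R_A}^2.$$
Since $u_F$ minimizes the quadratic $J$ over a linear space containing $\delta$, the damage is
$$\mathcal D_\alpha(\eta)=\mathbb E\{\delta'H_F\delta\}. \tag{7}$$
Up to a constant, the attacker's cost (3) equals
$$\mathbb E\Big\{\delta'H_\alpha\delta+2\sum_j(\mathcal B\delta)_j'(Qx_{F,j+1}-Q_Az)\Big\}. \tag{8}$$

Write $\partial_ky=\mathbb E\{y|\mathcal F_k\}-\mathbb E\{y|\mathcal F_{k-1}\}$, so that $\delta=\mathbb E\delta+\sum_k\partial_k\delta$. Admissibility means that $\mathbb E\delta$ vanishes before stage $\kappa$ and that $\partial_k\delta$ vanishes before stage $\max\{k,\kappa\}$. These components are orthogonal and can be chosen separately. Thus (8) splits into one problem for each component.

The problem for $\mathbb E\delta$ does not involve the sensor, because $\mathbb Ex_F=0$. Its solution is zero if $z=0$. The problem for $\partial_k\delta$ involves $x_F$ only through $\partial_kx_{F,j+1}$ for $j\ge k$. By (5), these vectors equal $(\Phi_k\nu_k)_j$, where
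$$(\Phi_k\nu)_j:=A_j\cdots A_k\nu\quad\text{for } j\ge k,$$
and $(\Phi_k\nu)_j:=0$ for $j<k$. Minimizing pointwise gives $\partial_k\delta=T_k\nu_k$, where $T_k$ is the linear map
$$T_k\nu=\operatorname*{argmin}_{y:\ y_j=0\text{ for }j<\max\{k,\kappa\}}\ \|\mathcal By+\Phi_k\nu\|_Q^2+\|y\|_{R_A}^2. \tag{9}$$
We substitute this into (7) and set $G_{\alpha,k}=T_k'H_FT_k$. The next theorem collects the outcome.

**Theorem 1.** *The impact is given by (6), and the damage by*
$$\mathcal D_\alpha(\eta)=d_\alpha+\sum_{k=1}^n\operatorname{tr}\{G_{\alpha,k}C_k\}. \tag{10}$$
*The quantities $\Lambda_k\succeq O$, $G_{\alpha,k}\succeq O$ and $d_\alpha\ge0$ do not depend on the sensor. The matrices $G_{\alpha,k}$ do not depend on $z$, and $d_\alpha=0$ if $z=0$.*

## IV. Worst-Case Attackers

By (10), a sensor with $C_k\preceq W_k$ for all $k$ cannot backfire. The converse is less clear. The $n$ matrices $G_{\alpha,k}$ all come from one pair of weights $(Q,R_A)$, so a large innovation at one stage might always be offset by small ones at other stages. We now show that this does not happen.

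We will use attackers that act through selected input directions. For a matrix $U$ of full column rank and $\tau>0$, take
$$R_A=\tau(U^\dagger)'U^\dagger+M(I-UU^\dagger).$$
As $M\to\infty$, block inversion of the Hessian shows that (9) converges to the problem with the constraint $y_j=U\theta_j$ and the input penalty $\tau\|\theta\|^2$. We call this limit an attacker *confined to $U$ at price $\tau$*. Its matrices $G_k$ are limits of those of actual attackers.

### A. Finite Horizon

**Lemma 1.** *Let Assumption 1 hold. For every stage $l$ and every $w\in\mathbb R^m$, there are centered attackers $\alpha_i$ and numbers $\rho_i>0$ such that*
$$\rho_iG_{\alpha_i,l}\to ww',\qquad \rho_iG_{\alpha_i,k}\to O\quad\text{for all }k\ne l.$$

The proof uses the fact that a Toeplitz matrix can have one exponentially small singular value [13]. Its size depends on the number of remaining stages, and we tune the attacker's price to one of these sizes.

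*Proof.* Call $c\in\mathbb R^m$ *regular* if some $g$ satisfies $c'Bg=0$ and $c'ABg=1$. This holds whenever $B'c$ and $B'A'c$ are linearly independent.

Suppose these two vectors were dependent for every $c$. Then $B'A'c=a(c)B'c$ for a scalar $a(c)$ whenever $B'c\neq0$. If $B'c_1$ and $B'c_2$ are independent, considering $c_1+c_2$ gives $a(c_1)=a(c_2)$. Since $B$ has rank at least two, $a(\cdot)$ is constant, and so $AB=aB$. This contradicts Assumption 1.

Linear dependence is a polynomial condition, so regular vectors are dense. As $A_l$ is nonsingular, it suffices to treat $w=A_l'c$ with $c$ regular. Put
$$b=Bg,\qquad c_\epsilon=c+\epsilon\,b/\|b\|^2,\qquad \tau=\epsilon^{2(n-l+1)}.$$
Consider the centered attacker with $Q_A=c_\epsilon c_\epsilon'$, $\lambda=0$ and $\kappa=1$, confined to $g$ at price $\tau$. Fix a stage $k$ and let $N=n-k+1$. Problem (9) becomes
$$\min_{\theta\in\mathbb R^N}\ \|\Gamma\theta+f\|^2+\tau\|\theta\|^2.$$
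Here $\Gamma$ is the lower triangular Toeplitz matrix with first column $(c_\epsilon'A^jb)_{j=0}^{N-1}$, whose diagonal entries equal $\epsilon$. The vector $f$ is linear in $\nu$ and bounded as $\epsilon\to0$, and its first entry is $c_\epsilon'A_k\nu$.

At $\epsilon=0$, the first row and the last column of $\Gamma$ vanish. The remaining block is triangular with unit diagonal. Hence the $N-1$ largest singular values of $\Gamma$ have positive limits, whose product is $1$. Since $\det\Gamma=\epsilon^N$, the smallest singular value is
$$\sigma_N=(1+o(1))\,\epsilon^N.$$
Its left and right singular vectors $p_N$ and $q_N$ converge, up to sign, to $e_1$ and $e_N$.

In terms of the singular value decomposition, the minimizer satisfies
$$\sqrt\tau\,\theta=-\sum_{i=1}^N\frac{\sigma_i/\sqrt\tau}{1+\sigma_i^2/\tau}\,q_i\,p_i'f.$$
The terms with $i<N$ tend to zero. The ratio $\sigma_N/\sqrt\tau$ tends to $0$ if $k<l$, to $1$ if $k=l$, and to $\infty$ if $k>l$. Thus $\sqrt\tau\,\theta\to0$ for $k\ne l$, whereas for $k=l$,
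$$\sqrt\tau\,\theta=\pm\tfrac12(w'\nu)\,e_N+o(\|\nu\|).$$
Since $H_F\succ O$, the matrix $\tau G_l$ tends to a positive multiple of $ww'$, and $\tau G_k\to O$ for $k\neq l$. Approximating the confined attackers by actual ones completes the proof. $\square$

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Two sensors satisfy $\mathcal D_\alpha(\eta)\le\mathcal D_\alpha(\tilde\eta)$ for every attacker $\alpha$ if and only if $C_k\preceq\tilde C_k$ for every $k$.*

*(ii) The worst-case damage ratio is*
$$\beta(\eta)=\max_k\lambda_{\max}(W_k^{-1}C_k). \tag{11}$$
*The infimum of the same ratios is $\min_k\lambda_{\min}(W_k^{-1}C_k)$.*

*(iii) A noiseless sensor does not backfire if and only if*
$$A\ker L_{k-1}'\subseteq\ker L_k',\qquad k=2,\dots,n. \tag{12}$$

*Proof.* (i) Sufficiency follows from (10). For necessity, apply the inequality to the attackers of Lemma 1 and multiply by $\rho_i$. The limit is $w'C_lw\le w'\tilde C_lw$.

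(ii) By (10), every ratio lies between the two stated values. Along the attackers of Lemma 1, the ratio tends to $w'C_lw/w'W_lw$, where $l$ and $w\ne0$ are arbitrary.

(iii) By (i) and (4), the sensor does not backfire exactly when $P_k\succeq AP_{k-1}A'$ for all $k$. For a noiseless sensor, $X_k^{-1/2}P_kX_k^{-1/2}$ is the orthogonal projector onto $\ker(L_k'X_k^{1/2})$. Hence $P_k$ has range $\ker L_k'$, and the inequality implies (12).

Conversely, (12) gives $AP_{k-1}A'L_k=O$, so $X_kL_k=W_kL_k$. Therefore $C_k=W_kL_k(L_k'W_kL_k)^\dagger L_k'W_k\preceq W_k$. $\square$

**Remark 2.** *Condition (12) involves neither the costs nor the covariances. For a fixed matrix $L$, it says that $\ker L'$ is $A$-invariant. Under Assumption 1 and for $n\ge2$, every time-invariant noiseless sensor that makes the plant observable, but has rank less than $m$, therefore backfires.*

**Remark 3.** *Suppose $r=1$ and $AB$ is not a multiple of $B$. Regular vectors are then dense in the hyperplane $c'B=0$. The same proof and the Courant–Fischer theorem show that $\beta(\eta)$ is at least the second largest eigenvalue of each $W_k^{-1}C_k$, while (11) remains an upper bound.*

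*Some assumption on the plant is needed for (11). Take $m=r=1$, $n=2$, $A=B=1$ and $Q_F=0$. If $\kappa=2$, then $G_{\alpha,1}=G_{\alpha,2}$. If $\kappa=1$, the attacker's first gain is at least its second, so $G_{\alpha,1}\ge G_{\alpha,2}$. The noiseless sensor $L_1=0$, $L_2=1$ thus never backfires, although $C_2>W_2$.*

### B. Long-Run Averages

The attackers of Lemma 1 depend on the horizon and do most of their damage at the last stage. We next remove this end effect by fixing the attacker first and then letting $n\to\infty$.

Let $A$ be Schur stable. As $n-k\to\infty$, the matrices $K_k$, $\Delta_k$ and $A_k$ converge to limits $K_\infty$, $\Delta_\infty$ and $A_\infty$. The matrix $A_\infty$ is stable, and it is nonsingular by the determinant identity following (5). We consider sensors, defined for all $k\geq1$, for which $\bar C=\lim_n\frac1n\sum_{k\le n}C_k$ exists.

**Theorem 3.** *Let $m\ge2$ and $r\ge3$, and let $A$ be nonsingular and Schur stable with distinct eigenvalues. For almost every $B$, the following statements hold for all such sensors.*

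*(i) For each centered attacker, $\bar{\mathcal D}_\alpha(\eta)=\lim_n\mathcal D_\alpha(\eta)/n$ exists. Over those with $\bar{\mathcal D}_\alpha(\eta^c)>0$,*
$$\sup_\alpha\frac{\bar{\mathcal D}_\alpha(\eta)}{\bar{\mathcal D}_\alpha(\eta^c)}=\lambda_{\max}(\Sigma_v^{-1}\bar C).$$

*(ii) Suppose $(K_\infty,A)$ is observable and $\mathcal I(\eta)/n\to0$. If $\eta$ strictly lowers the long-run damage of one centered attacker relative to $\eta^c$, then it strictly raises that of another.*

*Proof. Step 1: The limits.* Since $A$ is stable, $\mathcal B$ is bounded on $\ell^2$. Its $N$-stage sections and their adjoints converge strongly. The Hessians $H_F$ and $H_\alpha$ built from these sections, regarded as operators on $\ell^2$, are uniformly bounded and uniformly positive. Hence they and their inverses also converge strongly.

The sequence $\Phi_k\nu$ is the optimal noise-free trajectory of F from $\nu$ over $N=n-k+1$ stages. After shifting the time origin to $k$, it therefore converges in $\ell^2$ to $(A_\infty\nu,A_\infty^2\nu,\dots)$. It follows that the matrices $G_{\alpha,k}$ are uniformly bounded. For $k\ge\kappa$, they converge as $N\to\infty$ to the matrix $G_\alpha$ obtained by posing (9) on $\ell^2$.

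The matrices $C_k\preceq\operatorname{cov}x_k^o$ are also bounded. Averaging (10) and (6) gives
$$\bar{\mathcal D}_\alpha(\eta)=\operatorname{tr}\{G_\alpha\bar C\},\qquad \mathcal I(\eta)/n\to\operatorname{tr}\{\Lambda(\Sigma_v-\bar C)\}, \tag{13}$$
where $\Lambda=\sum_{j\ge0}(A^j)'K_\infty'\Delta_\infty K_\infty A^j$. To prove (i), it now suffices to obtain $ww'$, for a dense set of $w$, as a limit of positive multiples of matrices $G_\alpha$. Confined attackers may again be used, by the same block inversion on $\ell^2$.

*Step 2: Two input directions.* Since $A$ has distinct eigenvalues, $(a',A)$ is observable for almost every $a$. For such an $a$, the map
$$b\mapsto\pi_b(\zeta)=a'A\operatorname{adj}(I-\zeta A)\,b$$
is a linear bijection onto the real polynomials of degree at most $m-1$. The coefficient of $\zeta^{m-1}$ is $\pm\det(A)\,a'b$. Thus $a^\perp$ is mapped onto the polynomials of degree at most $m-2$.

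Let $b_1,b_2,b_3$ be the first three columns of $B$, and suppose $a'b_1\ne0$. Put $g_i=e_i-(a'b_i/a'b_1)e_1$ for $i=2,3$. For fixed $a$ and $b_1$, the map $(b_2,b_3)\mapsto(Bg_2,Bg_3)$ is linear and onto $a^\perp\times a^\perp$. Hence $\pi_{Bg_2}$ and $\pi_{Bg_3}$ are coprime for almost every $B$.

By Fubini's theorem, for almost every $B$ this holds for almost every $a$. Fix such a pair, and let $U=[g_2\ g_3]$.

*Step 3: A zero on the unit circle.* Take $c'=a'(I-A)$, $Q_A=cc'$ and $\lambda=0$, and confine the attacker to $U$ at price $\tau$. Identify $\ell^2$ with the power series having square-summable coefficients, denoted $\mathcal H^2$. Problem (9) becomes
$$\min_{\theta\in\mathcal H^2\times\mathcal H^2}\|\gamma\theta+f\|^2+\tau\|\theta\|^2,\qquad f(\zeta)=c'A_\infty(I-\zeta A_\infty)^{-1}\nu.$$
Using $a'BU=0$ and $I-A=(I-\zeta A)-(1-\zeta)A$, we obtain
$$\gamma(\zeta)=c'(I-\zeta A)^{-1}BU=-\frac{1-\zeta}{\det(I-\zeta A)}\,\big[\pi_{Bg_2}(\zeta)\ \ \pi_{Bg_3}(\zeta)\big].$$
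By Bézout's identity, the range of $\theta\mapsto\gamma\theta$ is $(1-\zeta)\mathcal H^2$, which is dense in $\mathcal H^2$. The function $f$ is analytic on a neighborhood of the closed unit disc. It belongs to this range exactly when $f(1)=0$, because $1/(1-\zeta)\notin\mathcal H^2$. Moreover, $f(1)=w'\nu$, where
$$w'=a'(I-A)A_\infty(I-A_\infty)^{-1}.$$

Let $\theta_\tau$ be the minimizer. We use the standard dichotomy of Tikhonov regularization [14]:

- If $w'\nu=0$, then $f=-\gamma\theta_0$ for some $\theta_0$. Comparison with $\theta_0$ gives $\|\theta_\tau\|\le\|\theta_0\|$.
- If $w'\nu\ne0$, then $\|\theta_\tau\|\to\infty$ as $\tau\to0$. Indeed, density gives $\gamma\theta_\tau\to-f$, so a weak limit of a bounded subsequence would solve $\gamma\theta=-f$.

Let $G^\tau$ be the damage matrix of this attacker. Then $\nu'G^\tau\nu$ lies between fixed positive multiples of $\|\theta_\tau\|^2$. This quadratic form is therefore bounded on the unit ball of $w^\perp$, while $w'G^\tau w\to\infty$. Applying the Cauchy–Schwarz inequality to the cross terms gives
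$$G^\tau/(w'G^\tau w)\to ww'/\|w\|^4.$$
The map $a\mapsto w$ is linear and invertible, so these vectors $w$ are dense. This proves (i).

*Step 4: Zero impact.* Under the hypotheses of (ii), $\Lambda\succ O$ and $\operatorname{tr}\{\Lambda(\Sigma_v-\bar C)\}=0$. If the damage of some attacker is lowered, then $\bar C\ne\Sigma_v$ by (13). Hence $\Sigma_v-\bar C$ is not positive semi-definite, and the supremum in (i) exceeds one. $\square$

### C. Attackers with Bounded Mismatch

Both constructions above use ill-conditioned weights and large inputs. To account for the conditioning, let $\chi_\alpha\geq1$ be the ratio of the largest to the smallest eigenvalue of $H_F^{-1}H_\alpha$. The next result does not require Assumption 1.

**Theorem 4.** *If $\mathcal I(\eta)=0$, then every attacker satisfies*
$$\mathcal D_\alpha(\eta)\le\frac{(\chi_\alpha+1)^2}{4\chi_\alpha}\,\mathcal D_\alpha(\eta^c). \tag{14}$$
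*For every $\chi>1$, there are plants, zero-impact sensors and attackers for which $\chi_\alpha\to\chi$ and the damage ratio tends to $(\chi+1)^2/(4\chi)$, while $\mathbb E\|\delta\|^2\to0$.*

*Proof.* Let the controller with the classical sensor also observe the noise $\omega_k$. This noise is independent of the plant's disturbances, so the optimal reactions do not change. The inputs admissible under $\eta$ now form a subspace of those admissible under $\eta^c$.

Since $J$ is strictly convex, zero impact forces $u_F^\eta=u_F^{\eta^c}$. The functional (8) is therefore the same for both sensors. Consequently, the attack $\delta$ under $\eta$ is the projection of the classical attack $\delta^c$ onto a subspace, in the norm $\|y\|_\alpha^2=\mathbb E\{y'H_\alpha y\}$. Define $\|\cdot\|_F$ in the same way from $H_F$.

We now repeat the proof of Wielandt's inequality [15]. Let $y_1,y_2$ be $\alpha$-orthogonal, with unit $F$-norms and $F$-inner product $t$. Then $\|y_1+y_2\|_\alpha=\|y_1-y_2\|_\alpha$, which implies $1+|t|\le\chi_\alpha(1-|t|)$. Thus $|t|\le\varrho:=(\chi_\alpha-1)/(\chi_\alpha+1)$. Applying this to $\delta$ and $y=\delta^c-\delta$ gives
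$$\|\delta^c\|_F^2\ge\|\delta\|_F^2-2\varrho\|\delta\|_F\|y\|_F+\|y\|_F^2\ge(1-\varrho^2)\|\delta\|_F^2.$$
By (7), this is (14). Scenario 2 in Section VI proves the second assertion. $\square$

## V. Optimal Leader (Sensor) Actions

Any sequence with $O\preceq C_k\preceq W_k$ is realized by a memoryless sensor. This is a special case of [7, Proposition 1], and it can be checked directly. Define $X_k$ and $P_k$ by the first line of (4). By induction, $P_k\succeq O$ and $X_k\succeq W_k\succeq C_k$. Set
$$L_k=X_k^{-1}C_k,\qquad \Theta_k=C_k-C_kX_k^{-1}C_k\succeq O. \tag{15}$$
The second line of (4) then returns $C_kC_k^\dagger C_k=C_k$.

We first determine what a designer can guarantee without knowing the attacker.

**Theorem 5.** *Let Assumption 1 hold, and let $\mathcal I_0>0$. There are finitely supported probability distributions $\mu_i$ on centered attackers, not depending on the sensor, such that every sensor satisfies*
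$$\lim_{i\to\infty}\frac{\sum_\alpha\mu_i(\alpha)\mathcal D_\alpha(\eta)}{\sum_\alpha\mu_i(\alpha)\mathcal D_\alpha(\eta^c)}=1-\frac{\mathcal I(\eta)}{\mathcal I_0}. \tag{16}$$
*In particular,*
$$\beta(\eta)+\frac{\mathcal I(\eta)}{\mathcal I_0}\ge1. \tag{17}$$
*For each $\beta_0\in[0,1]$, some sensor attains equality in (17) with $\beta(\eta)=\beta_0$.*

*Proof.* Write each $\Lambda_k$ as a sum of matrices $ww'$, and apply Lemma 1 to each term. This gives finite positive combinations of the tuples $(G_{\alpha,k})_k$ that converge to $(\Lambda_k)_k$. Normalize their coefficients to obtain $\mu_i$.

By (10), the left side of (16) equals $\sum_k\operatorname{tr}\{\Lambda_kC_k\}/\sum_k\operatorname{tr}\{\Lambda_kW_k\}$. By (6), this equals the right side. Each quotient in (16) is at most $\beta(\eta)$, which gives (17). Finally, $C_k=\beta_0W_k$ gives $\beta(\eta)=\beta_0$ and $\mathcal I(\eta)=(1-\beta_0)\mathcal I_0$. $\square$

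Identity (16) is the waterbed law. A sensor with zero impact can move damage between attackers, but it cannot change this weighted average.

Next, suppose the designer has a prior $\mu$ on finitely many attackers, with the remaining probability assigned to no attack. The designer wishes to minimize the expected cost while ensuring that no attacker, listed or not, does more damage than under full disclosure. By Theorem 1, the expected saving over the classical sensor is
$$\sum_{k=1}^n\operatorname{tr}\{Z_k(W_k-C_k)\},\qquad Z_k:=\sum_\alpha\mu(\alpha)G_{\alpha,k}-\Lambda_k. \tag{18}$$

| **Algorithm 1:** Sensor design without backfire |
|---|
| Compute $\Lambda_k$ by (6), $G_{\alpha,k}$ from (9), and $Z_k$ by (18). |
| Let $E_k$ be the orthogonal projector onto the eigenvectors of $W_k^{1/2}Z_kW_k^{1/2}$ with nonpositive eigenvalues. |
| Set $C_k=W_k^{1/2}E_kW_k^{1/2}$, and compute $L_k$ and $\Theta_k$ by (15). |

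**Theorem 6.** *Under Assumption 1, Algorithm 1 minimizes the expected cost among all sensors that do not backfire. Its saving is the sum, over all stages, of the positive eigenvalues of $W_k^{1/2}Z_kW_k^{1/2}$. Any sensor that saves more backfires.*

*Proof.* By Theorem 2 and (15), the feasible sequences are exactly those with $O\preceq C_k\preceq W_k$. Put $Y_k=I-W_k^{-1/2}C_kW_k^{-1/2}$. Then (18) becomes $\sum_k\operatorname{tr}\{W_k^{1/2}Z_kW_k^{1/2}Y_k\}$, with the separate constraints $O\preceq Y_k\preceq I$.

Each stage is now a static problem of the type solved in [4]. In an orthonormal eigenbasis of $W_k^{1/2}Z_kW_k^{1/2}$, the diagonal entries of $Y_k$ lie in $[0,1]$. The trace is therefore at most the sum of the positive eigenvalues, and $Y_k=I-E_k$ attains this value. $\square$

## VI. Illustrative Examples

*Scenario 1 – A Ring.* Let the state consist of $h\ge2$ blocks of size $r\ge2$. At each stage, block $j$ is multiplied by $a\neq0$ and moved to position $j+1$, cyclically. The input is added to block $1$. Let $Q_F$, $R_F$, $\Sigma_1$ and $\Sigma_v$ be identity matrices, and let $n\ge h$. Assumption 1 holds.

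By induction, $\Pi_k$ is block diagonal, so F uses only block $h$. The sensor that reads only this block has zero impact. By (4), $C_k$ equals $\sum_{j<\min\{k,h\}}a^{2j}$ times the identity on that block, and is zero elsewhere. Theorem 2 gives
$$\beta(\eta)=1+a^2+\dots+a^{2(h-1)}.$$
Thus, sending only what the friendly controller needs removes almost all the damage of some attackers. It multiplies the damage of others by nearly $m/r$ when $|a|=1$, and by a factor exponential in $h$ when $|a|>1$.

*Scenario 2 – An Inconspicuous Attacker.* Let $n=2$, $m=4$ and $r=3$, and use superscripts for coordinates. Apart from the noise, the plant is
$$x^{(1)}_{k+1}=x^{(2)}_k+u^{(1)}_k,\quad x^{(2)}_{k+1}=x^{(1)}_k+u^{(2)}_k,\quad x^{(3)}_{k+1}=x^{(4)}_k,\quad x^{(4)}_{k+1}=x^{(3)}_k+u^{(3)}_k.$$
For $q,\sigma>0$, take $Q_F=\operatorname{diag}(0,q,0,q)$, $R_F=I$, $\Sigma_1=\operatorname{diag}(\sigma,\sigma,\sigma,1)$ and $\Sigma_v=\sigma I$.

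The friendly problem splits into two parts. The first two inputs depend only on the first two coordinates, and $u_k^{(3)}=-q\,x_k^{(3)}/(1+q)$. Hence the fixed sensor that reads the first three coordinates has zero impact. Moreover,
$$\delta'H_F\delta=\|\delta\|^2+q\Big[(\delta_1^{(1)}+\delta_2^{(2)})^2+(\delta_1^{(2)})^2+(\delta_1^{(3)})^2+(\delta_2^{(3)})^2\Big], \tag{19}$$
so the extreme eigenvalues of $H_F$ are $1$ and $1+2q$.

Consider the centered attacker with $\kappa=1$, $\lambda=0$, $R_A=I/\epsilon$, and
$$\|x\|_{Q_A}^2=\big(x^{(1)}-t(1+2q)x^{(3)}\big)^2+\big(x^{(2)}+t(1+q)^2x^{(4)}\big)^2.$$
We let $\epsilon\to0$, then $\sigma\to0$, and then $t\to0$.

In the first limit, the attack energy is $O(\epsilon^2)$ and $\chi_\alpha\to1+2q$. By (9), $T_k\nu/\epsilon$ tends to the part of $-\mathcal B'Q_A\Phi_k\nu$ from stage $k$ onward, where $Q_A$ acts on each block.

In the second limit, each sensor has a single nonvanishing innovation, of unit variance. For the classical sensor it lies along $e_4$ at stage $1$. For the secure sensor it lies along $e_3$ at stage $2$. Both generate the friendly trajectory $x_2=e_3$, $x_3=e_4/(1+q)$.

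In the third limit, the response divided by $\epsilon t$ has
$$\big(\delta_1^{(1)},\delta_2^{(2)}\big)=\begin{cases}(q,\,-1-q)&\text{under the classical sensor,}\\ (0,\,-1-q)&\text{under the secure sensor,}\end{cases}$$
and all its other entries vanish. The informed attacker makes two moves whose effects on the penalized state largely cancel when $q$ is large. The attacker informed one stage later makes only the second move.

By (19), the normalized damages are $(1+q)(1+2q)$ and $(1+q)^3$. Their ratio is
$$\frac{(1+q)^2}{1+2q}=\frac{(\chi+1)^2}{4\chi},\qquad \chi=1+2q.$$
This completes the proof of Theorem 4. The ratio is $121/21$ for $q=10$ and grows without bound with $q$.

*Scenario 3 – The Design Reported in [1].* That experiment has $m=8$, $r=2$ and randomly drawn plant matrices, so Assumption 1 holds with probability one. Its noiseless sensor is reported to have rank $2$ at stage $n-1$ and rank $4$ at stage $n$ [1, Fig. 4]. A nonsingular $A$ cannot map a six-dimensional kernel into a four-dimensional one. By (12), a sensor with these ranks backfires against some attacker.

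The reported impact is $0.1$, against $476$ for the silent sensor [1, Table II]. By (17), no sensor with that impact can guarantee a damage reduction of even $0.04\%$ against all centered attackers. This is consistent with the reported average improvement of about $40\%$, which concerns the two attackers modeled there.

## VII. Conclusion

We have shown that withholding information from a possibly infiltrated controller can increase the damage of an attack. Under Assumption 1, safety against all undetected attackers is determined by the innovation covariances. This yields the exact worst-case damage ratio, a linear trade-off between that ratio and the impact, and a closed-form design that never backfires. Any larger expected saving comes at the price of higher damage from some attacker.

Several questions remain open. We have only bounds for single-input plants, and the long-run formula is proved only for three or more inputs. It would also be useful to treat attacks that are cut short by detection, and to find the exact worst-case ratio for a fixed plant under a hard limit on attack energy.

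## References

[1] M. O. Sayin and T. Başar, "Secure sensor design against undetected infiltration: Minimum impact-minimum damage," arXiv:1801.01630, 2018.

[2] Y. Chen, S. Kar, and J. M. F. Moura, "Cyber-physical attacks with control objectives," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, 2011.

[4] W. Tamura, "Bayesian persuasion with quadratic preferences," working paper, 2018.

[5] M. O. Sayin, E. Akyol, and T. Başar, "Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems," *Automatica*, vol. 107, 2019.

[6] M. O. Sayin and T. Başar, "Deception-as-defense framework for cyber-physical systems," arXiv:1902.01364, 2019.

[7] M. O. Sayin and T. Başar, "Persuasion-based robust sensor design against attackers with unknown control objectives," *IEEE Trans. Autom. Control*, vol. 66, 2021; arXiv:1901.10618.

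[8] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[9] E. Greenshtein, "Comparison of sequential experiments," *Ann. Statist.*, vol. 24, 1996.

[10] T. Başar and Y.-C. Ho, "Informational properties of the Nash solutions of two stochastic nonzero-sum games," *J. Econ. Theory*, vol. 7, 1974.

[11] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[12] P. R. Kumar and P. Varaiya, *Stochastic Systems: Estimation, Identification and Adaptive Control*. Prentice-Hall, 1986.

[13] A. Böttcher and S. M. Grudsky, *Spectral Properties of Banded Toeplitz Matrices*. SIAM, 2005.

[14] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*. Kluwer, 1996.

[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
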